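# Interpolation of Random Hyperplanes Drawn from a Plane Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_1,\dots,Z_n$ be independent and uniform in $[0,1]^d$, and attach to $Z_i$ the plane $\xi(Z_i)$ of a fixed smooth field of $k$-planes that are graphs over $\mathbb R^k$. We ask how many of these pairs can be interpolated by the graph of one function with $\beta$-Lipschitz gradient. For every $\beta$ above an explicit threshold, the answer is almost surely $n^{D(\beta)/(2d-k)+o(1)}$, where $D(\beta)$ is the supremum of the Hausdorff dimensions of the tangency sets of such graphs. We prove that $D$ is continuous in this range. If $\xi$ is nowhere involutive, $D$ is not constant, and for $d=3$ it is strictly increasing. For the standard contact structure of $\mathbb R^3$, the exponent takes each value in $(1/4,1/2)$ exactly once as $\beta$ runs over $(1,\infty)$. For hyperplane fields of constant rank, Hölder smoothness $\alpha>1$ other than $2$ and a large enough Hölder bound, we find the exact order of growth, and its exponent does not depend on the bound.

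## 1 Introduction

A surface *interpolates* a pair made of a point and a plane if it passes through the point and is tangent there to the plane. Motivated by the detection of contours among oriented clutter, Arias-Castro [4] considered $n$ uniform points in $[0,1]^d$ carrying independent uniform $k$-planes. He showed that the largest number of pairs interpolated by a surface with second derivatives bounded by $\beta$ is of order $n^{\vec\rho}$, where
$$\vec\rho=\frac{k}{k+(d-k)(k+2)}.$$
This extended a result of [5] on curves. In both works $\beta$ enters the constants but not the exponent.

In this paper the clutter is coherent: the plane is a function of the location, possibly up to a small noise. For $k\ge2$ this brings in the Frobenius obstruction to being tangent to a plane field, which plays no role for independent planes. We show that it makes the *exponent* depend on $\beta$.

Let $2\le k<d$ and $\ell=d-k$, and write $z=(x,y)\in\mathbb R^k\times\mathbb R^\ell$. Fix a smooth map $a:\mathbb R^d\to\mathbb R^{\ell\times k}$, bounded with all its derivatives, with rows $a_1,\dots,a_\ell$. The plane $\xi(z)$ is the graph of the linear map $a(z)$. We observe $(Z_i,W_i)$, $i=1,\dots,n$, where:

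- the $Z_i=(X_i,Y_i)$ are independent and uniform in $[0,1]^d$;
- $W_i$ is the graph of $S_i=a(Z_i)+\sigma U_i$, with the $U_i$ uniform in $[-1,1]^{\ell\times k}$, independent of each other and of the locations;
- $\sigma=n^{-s}$ for a fixed $s\in(0,\infty]$, where $s=\infty$ means $\sigma=0$, that is, $W_i=\xi(Z_i)$.

We use Euclidean norms $|\cdot|$, operator norms $\|\cdot\|$ and closed balls $B(x,r)$, and we write $\|\cdot\|_*$ for the sum of the singular values. A set is $r$-separated if its points are at mutual distance at least $r$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathcal G(\beta)$ be the class of $f:\mathbb R^k\to\mathbb R^\ell$ such that each $\nabla f_j$ is $\beta$-Lipschitz. This is a Euclidean version of the Hölder class of order $2$ in [4, Section 2]. Define
$$N_n(\mathcal G(\beta))=\max_{f\in\mathcal G(\beta)}\#\{i\le n: f(X_i)=Y_i,\ \nabla f(X_i)=S_i\}.$$
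The tangency set of $f$ is
$$\tau(f)=\{x:(x,f(x))\in[0,1]^d,\ \nabla f(x)=a(x,f(x))\},$$
and we put $D(\beta)=\sup\{\dim_H\tau(f):f\in\mathcal G(\beta)\}$.

Let $A_j(z)$ be the $k\times k$ matrix that maps $h$ to the derivative of $a_j$ at $z$ in the direction $(h,a(z)h)$, and let $\Omega_j=(A_j-A_j^T)/2$. The field is involutive at $z$ exactly when all the $\Omega_j(z)$ vanish. Set
$$\beta_0=\max_{z\in[0,1]^d}\max_j\|A_j(z)\|,\qquad \nu=\min_{z\in[0,1]^d}\max_j\|\Omega_j(z)\|_*.$$
Thus $\nu>0$ means that $\xi$ is nowhere involutive on the cube.

**Theorem 1.1.** *Let $\beta>\beta_0$ and $t=\min\{1,s(k+2\ell)\}$. Almost surely,*
$$\frac{\log N_n(\mathcal G(\beta))}{\log n}\longrightarrow(1-t)\,\vec\rho+t\,\frac{D(\beta)}{k+2\ell}.$$

Without noise the exponent is $D(\beta)/(k+2\ell)$. The exponent of [4] is recovered as $s\to0$, but $D(\beta)$ is present for every $s>0$.

**Theorem 1.2.** *On $(\beta_0,\infty)$, the function $D$ is continuous and nondecreasing, and it tends to $k$ at infinity. If $\nu=0$, then $D\equiv k$ there. If $\nu>0$, then*
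$$1\le D(\beta)\le k-\frac{\nu}{\beta+\beta_0},$$
*and if moreover $d=3$, then $D$ is strictly increasing.*

For $k$ even and $\ell=1$, the standard contact structure is given near the cube by $a(x,y)=Jx$, where $J$ is multiplication by $\sqrt{-1}$ on $\mathbb R^k=\mathbb C^{k/2}$.

**Corollary 1.3.** *Take the standard contact structure and $\sigma=0$. If $\beta\le1$, then $N_n(\mathcal G(\beta))=1$ almost surely. If $\beta>1$, then $k/2\le D(\beta)\le k\beta/(\beta+1)$. In $\mathbb R^3$, the exponent $D(\beta)/4$ is an increasing homeomorphism from $(1,\infty)$ onto $(1/4,1/2)$.*

In $\mathbb R^3$ we have $\vec\rho=1/3$. So there is a single value $\beta_*\ge2$ below which contact planes are harder to interpolate than independent planes, and above which they are easier.

This behavior is special to smoothness two. For $\alpha>1$, let $\mathcal H(\alpha,\beta)$ consist of the real functions on $[0,1]^k$ whose derivatives of order at most $p=\lceil\alpha\rceil-1$ are bounded by $\beta$, those of order $p$ being $(\alpha-p)$-Hölder with constant $\beta$. Define $N_n(\mathcal H(\alpha,\beta))$ as before.

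**Theorem 1.4.** *Let $\ell=1$ and $\sigma=0$, and suppose that $\Omega_1$ has constant rank $2m$ on the cube. Put*
$$\rho_\alpha=\frac{k}{k+\alpha}\quad(1<\alpha<2),\qquad \rho_\alpha=\frac{k-m}{k-2m+(m+1)\alpha}\quad(\alpha>2).$$
*For each such $\alpha$ and each large enough $\beta$, there are $c,C>0$ such that*
$$\mathbf P\{c\,n^{\rho_\alpha}\le N_n(\mathcal H(\alpha,\beta))\le C\,n^{\rho_\alpha}\}\to1.$$

For the standard contact structure of $\mathbb R^3$, the exponent $\rho_\alpha$ jumps from $1/2$ to $1/4$ as $\alpha$ crosses $2$. At $\alpha=2$, the bound $\beta$ fills the gap.

Tangency sets have been studied in geometric measure theory, starting from Alberti's Lusin theorem for gradients [1]. For the standard contact structure, Balogh [7] showed that their dimension is at most $k/2$ for $C^2$ hypersurfaces, and that for $C^{1,1}$ hypersurfaces it is below $k$ but can be arbitrarily close to $k$. He also showed that they can have positive measure at any smoothness $\alpha<2$. Extensions to other fields are in [8] and, for the constructions, in [2]. The limit $D(\infty)=k$ and the qualitative drop in dimension should be credited to these works.

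To our knowledge, the random problem has not been considered, and the continuity and strict monotonicity of $D$ are new. Continuity is what makes Theorem 1.1 hold at every $\beta>\beta_0$. We do not obtain a closed formula for $D$, nor strict monotonicity when $d>3$.

Section 2 introduces a deterministic problem for linear fields, whose two theorems are proved in Sections 3 and 4. Section 5 passes to general fields. Sections 6 and 7 contain the probabilistic arguments. The constructions behind three lemmas are in the Appendix.

## 2 A Deterministic Interpolation Problem

We rely on the sharp form of Whitney's extension theorem due to Wells [13]; see also [6, Proposition 3.2 and Theorem 3.4].

**Wells' theorem.** *Let $E\subset\mathbb R^k$, $\phi:E\to\mathbb R$ and $g:E\to\mathbb R^k$. There is a function $f$ on $\mathbb R^k$ with $\beta$-Lipschitz gradient such that $f=\phi$ and $\nabla f=g$ on $E$ if and only if, for all $x,x'\in E$,*
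$$\Big|\phi(x')-\phi(x)-\tfrac12\langle g(x)+g(x'),x'-x\rangle\Big|\le\frac\beta4|x'-x|^2-\frac1{4\beta}|g(x')-g(x)|^2.\tag{2.1}$$

Let $A=(A_1,\dots,A_\ell)$ be constant $k\times k$ matrices with antisymmetric parts $\Omega_j$, and let $\|A\|=\max_j\|A_j\|$. Call $E\subset\mathbb R^k$ *$(A,\beta)$-admissible* if some $f\in\mathcal G(\beta)$ satisfies $\nabla f_j(x)=A_jx$ for all $x\in E$ and all $j$. This property is preserved by translations, dilations and passing to subsets.

Substitute $\phi_j(x)=f_j(x)-\frac12\langle A_jx,x\rangle$ in Wells' theorem. Then $E$ is admissible if and only if there are *heights* $\phi_j:E\to\mathbb R$ such that
$$|T_j(x,x')|\le Q_j(x'-x)\qquad\text{for all }x,x'\in E\text{ and all }j,\tag{2.2}$$
where
$$T_j(x,x')=\phi_j(x')-\phi_j(x)-\langle\Omega_jx,x'\rangle,\qquad Q_j(h)=\frac\beta4|h|^2-\frac1{4\beta}|A_jh|^2.$$

Let $P_{A,\beta}(\varepsilon)$ be the largest cardinality of an $\varepsilon$-separated admissible subset of $B(0,1)$. An admissible subset of $B(0,1)$ is covered by $P_{A,\beta}(\varepsilon)$ balls of radius $\varepsilon$. Rescaling these balls gives $P_{A,\beta}(\varepsilon\varepsilon')\le P_{A,\beta}(\varepsilon)P_{A,\beta}(\varepsilon')$. By Fekete's lemma we may define
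$$\Delta(A,\beta)=\lim_{\varepsilon\to0}\frac{\log P_{A,\beta}(\varepsilon)}{\log(1/\varepsilon)}=\inf_{0<\varepsilon<1}\frac{\log P_{A,\beta}(\varepsilon)}{\log(1/\varepsilon)}\ \le k.\tag{2.3}$$

**Theorem 2.1.**

1. *If $\beta\ge\|A\|$ and all the forms $\langle\Omega_j\cdot,\cdot\rangle$ vanish on a subspace $V$, then $\Delta(A,\beta)\ge\dim V$. In particular $\Delta(A,\beta)\ge1$.*
2. *For every $j$, we have $\Delta(A,\beta)\le k-\|\Omega_j\|_*/(\beta+\|A\|)$.*
3. *Given $0\le b<\beta_1<\beta_2$ and $\gamma>0$, there is $\eta>0$ such that $\Delta(A,\beta)\le\Delta(A,\beta-\eta)+\gamma$ whenever $\|A\|\le b$ and $\beta\in[\beta_1,\beta_2]$.*

**Theorem 2.2.** *Let $k=2$ and $\ell=1$. There is a strictly increasing function $\Delta_*$ on $(0,\infty)$ such that, whenever $\beta>\|A\|$ and $A$ has antisymmetric part $\omega J\ne0$,*
$$\Delta(A,\beta)=\Delta_*(\lambda(A,\beta)),\qquad\lambda(A,\beta)=\frac{\sqrt{\det(\beta^2I-A^TA)}}{4\beta|\omega|}.$$

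**Remark.** Section 5 shows that $D(\beta)=\sup_z\Delta(A(z),\beta)$ for $\beta>\beta_0$. The one function $\Delta_*$ therefore gives the exponent for every nowhere involutive field in $\mathbb R^3$.

## 3 Proof of Theorem 2.1

**Part 1.** Take $E=V$ and $\phi_j=0$ in (2.2).

**Part 2.** The normal form of antisymmetric matrices provides an antisymmetric $R$ with $\|R\|\le1$ and $\operatorname{tr}(R\Omega_j)=\|\Omega_j\|_*$. Let $E\subset B(0,1)$ be $\varepsilon$-separated and admissible through $f$, and put $v(x)=R(A_jx-\nabla f_j(x))$. This field vanishes on $E$ and is $L$-Lipschitz, with $L=\beta+\|A\|$. Since Hessians are symmetric, $\operatorname{div}v=\|\Omega_j\|_*$ almost everywhere.

Let $V(r)$ be the volume of $\{\operatorname{dist}(\cdot,E)\le r\}$. Integrate $\operatorname{div}v$ against the function of $\operatorname{dist}(\cdot,E)$ that equals $1$ up to $r$ and decreases linearly to $0$ at $r+u$. This gives
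$$\|\Omega_j\|_*\,V(r)\le L(r+u)\,\frac{V(r+u)-V(r)}u.$$
Hence $(\log V)'(r)\ge\|\Omega_j\|_*/(Lr)$ almost everywhere. As $\log V$ is nondecreasing, it follows that
$$c\,\varepsilon^k\,\#E\le V(\varepsilon/2)\le V(1)\,\varepsilon^{\|\Omega_j\|_*/L},$$
which proves the claim.

**Part 3.** The idea is that, at a given point, (2.2) can be close to an equality only at a sparse set of scales, and that these scales can be removed cheaply. Constants here depend only on $k,b,\beta_1,\beta_2$. In particular $Q_j(h)\ge q|h|^2$ for such a constant $q>0$.

Let $E\subset B(0,1)$ be $2^{-L}$-separated and $(A,\beta)$-admissible. Put
$$\Sigma_j(x,x')=Q_j(x'-x)-T_j(x,x')\ge0.$$
Call an ordered pair *tight* if $\Sigma_j(x,x')<\eta|x'-x|^2$ for some $j$. If $\eta<\beta_1-b$, replacing $\beta$ by $\beta-\eta$ lowers $Q_j(h)$ by at most $\eta|h|^2$. Since $T_j$ is antisymmetric, a subset of $E$ without tight pairs is $(A,\beta-\eta)$-admissible.

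For three points $x$, $x+h$, $x+e$ of $E$, a direct expansion gives
$$0\le\Sigma_j(x,x+e)+\Sigma_j(x+e,x+h)=\Sigma_j(x,x+h)+2Q_j(e)-2Q_j(e,h)+\langle\Omega_je,h\rangle,$$
where $Q_j(\cdot,\cdot)$ is the bilinear form of $Q_j$. Suppose that $|e|\le c_1|h|$ and that the unit vectors along $e$ and $h$ are within $c_1$ of each other. Then $Q_j(e)$ and $\langle\Omega_je,h\rangle$ are $O(c_1|e||h|)$, while $Q_j(e,h)\ge(q-Cc_1)|e||h|$. For a small enough constant $c_1$, this yields $\Sigma_j(x,x+h)\ge q|e||h|$ for every $j$. So, when the directions are within $c_1$,
$$(x,x+h)\text{ tight}\quad\Longrightarrow\quad|e|>c_1|h|\ \text{ or }\ |e|<(\eta/q)|h|.\tag{3.1}$$

A pair has *scale* $i$ if its distance lies in $(2^{-i},2^{1-i}]$, so that $0\le i\le L+1$. Say that $i$ is *bad for $x$* if some pair $(x,x')$ of scale $i$ is tight, and choose such a witness $x'$.

Cover the unit sphere by $C$ sets of diameter at most $c_1$. If the witnesses of two bad scales have directions in the same set, then by (3.1) the scales differ by less than $\log_2(2/c_1)$ or by more than $\log_2(q/(2\eta))$. Therefore, for $\eta$ small and $L$ large, each point has at most $\mu L$ bad scales, where $\mu=C/\log(1/\eta)$.

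There are at most $e^{C\mu\log(1/\mu)L}$ possible sets of bad scales. Keep the points of $E$ that share the most frequent one, say $I$.

Next, for each $i\in I$ in turn, tile $\mathbb R^k$ by cubes of diameter $2^{-i}$. Color them with $C$ colors so that distinct cubes of one color are more than $2^{1-i}$ apart, and keep the points of the most frequent color. This removes all pairs of scale $i$ and retains a fraction at least $1/C$ of the points.

No tight pair survives. Hence
$$P_{A,\beta-\eta}(2^{-L})\ge e^{-C\mu\log(1/\mu)L}\,P_{A,\beta}(2^{-L}).$$
Let $L\to\infty$, and note that $\mu\log(1/\mu)\to0$ as $\eta\to0$. ∎

## 4 Proof of Theorem 2.2

Identify $\mathbb R^2$ with $\mathbb C$. Call $E$ *$\lambda$-admissible* if it carries heights $\phi$ such that
$$T(x,x')=\phi(x')-\phi(x)-\langle Jx,x'\rangle\quad\text{satisfies}\quad|T(x,x')|\le\lambda|x'-x|^2.$$
This is $(J,b)$-admissibility when $\lambda=(b-1/b)/4$, and we set $\Delta_*(\lambda)=\Delta(J,b)\in[1,2]$.

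For general $A$, a linear map of determinant one preserves $\langle Jx,x'\rangle$ and turns $Q_1$ into $\sqrt{\det Q_1}\,|h|^2$. Dividing (2.2) by $|\omega|$ then gives $\Delta(A,\beta)=\Delta_*(\lambda(A,\beta))$.

It remains to prove strict monotonicity. We deform an admissible set one scale at a time, by maps that are conformal near the set. Raising dimension by quasiconformal maps is an idea of Bishop [9], and using holomorphic dependence on a parameter to study dimension is familiar from [3]. Here the heights must be carried along as well.

**Lemma 4.1.** *For each $\Lambda>0$ there are $c,C,\gamma,\varepsilon_0>0$ with the following property. Let $E$ be finite, with heights that make it $\Lambda$-admissible, and let $r>0$ and $0<\varepsilon\le\varepsilon_0$. There is a random injective map $F$, holomorphic near $E$, and there are heights on $F(E)$, with increments $\tilde T$, such that the following hold for distinct $x,x'\in E$ at distance $u$.*

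*(a) $|F(x)-x|\le C\varepsilon r$, $\ |F'(x)-1|\le C\varepsilon$, and $|F(x')-F(x)-F'(x)(x'-x)|\le C\varepsilon u\min(1,u/r)$.*

*(b) $\displaystyle\frac{|\tilde T(F(x),F(x'))|}{|F(x')-F(x)|^2}\le\frac{|T(x,x')|}{u^2}+C\varepsilon\min\Big(\frac ur,\frac ru\Big)^\gamma$.*

*(c) $\mathbf E|F'(x)|^p\ge1+c\varepsilon^2$ for all $p\in[1,2]$.*

The proof is in Appendix A.

Fix $\lambda$, and put $\Lambda=\lambda+1$ and $p=\Delta_*(\lambda)$. Take $\varepsilon$ small and an integer $K$ large. By (2.3), there is a $4^{-K}$-separated $\lambda$-admissible set $E_0\subset B(0,1)$ with at least $4^{Kp}$ points. Give each point the weight $w_0=4^{-K}$.

For $i=0,\dots,K-1$, apply the lemma to $E_i$ with $r_i=2^{-i}$, and set
$$E_{i+1}=F(E_i),\qquad w_{i+1}(F(x))=w_i(x)|F'(x)|.$$
By (c), we can choose the realization of $F$ so that $\sum w_{i+1}^p\ge(1+c\varepsilon^2)\sum w_i^p$. Thus
$$\sum_{x\in E_K}w_K(x)^p\ge(1+c\varepsilon^2)^K.\tag{4.1}$$
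By (a), $E_K\subset B(0,2)$, and each step multiplies distances and weights by factors in $[3/4,4/3]$.

*Admissibility.* Follow a pair of points, at distance $u_i$ in $E_i$. The ratio $u_i/r_i$ grows by a factor of at least $3/2$ at each step, so $\sum_i\min(u_i/r_i,r_i/u_i)^\gamma\le C$. By (b) and induction, every $E_i$ is $(\lambda+C\varepsilon)$-admissible. In particular, the lemma does apply at every step.

*Separation.* Suppose that each $x\in E_i$ is at distance at least $\theta_iw_i(x)$ from the rest of $E_i$, starting with $\theta_0=1$. By (a),
$$|F(x')-F(x)|\ge|F'(x)|\,u\,\big(1-C\varepsilon\min(1,u/r_i)\big),$$
and the right side increases with $u$ when $\varepsilon$ is small. Since $w_i/r_i\le(2/3)^K$, we may take $\theta_{i+1}=\theta_i(1-C\varepsilon(2/3)^K)$. Hence $\theta_K\ge1/2$.

The final weights lie in $[6^{-K},3^{-K}]$. By (4.1), for some $w$ in this interval, at least $(1+c\varepsilon^2)^Kw^{-p}/(CK)$ points have weight in $[w,2w]$. These points are $(w/2)$-separated. Letting $K\to\infty$ in (2.3), we obtain
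$$\Delta_*(\lambda+C\varepsilon)\ge\Delta_*(\lambda)+\frac{\log(1+c\varepsilon^2)}{\log6}.$$
This holds for all small $\varepsilon$, so $\Delta_*$ is strictly increasing. ∎

## 5 Proof of Theorem 1.2 and Corollary 1.3

Put $\bar\Delta(\beta)=\sup_{z\in[0,1]^d}\Delta(A(z),\beta)$. By Theorem 2.1(3), this function is continuous on $(\beta_0,\infty)$. Let $\tau_\sigma(f)$ be defined like $\tau(f)$, except that the entries of $\nabla f(x)-a(x,f(x))$ are only required to lie in $[-\sigma,\sigma]$.

**Lemma 5.1.** *For $\beta,\gamma>0$ there is $C$ such that, for all $f\in\mathcal G(\beta)$, $r\in(0,1]$ and $\sigma\in[0,r]$, the set $\tau_\sigma(f)$ is covered by $Cr^{-\bar\Delta(\beta)-\gamma}$ balls of radius $r$.*

*Proof.* Fix $z_0$ in the cube. Choose $\varepsilon<1$ such that $M=P_{A(z_0),\beta}(\varepsilon)\le\varepsilon^{-\bar\Delta(\beta)-\gamma}$. We claim that for some $\eta>0$ the following holds: if $u\le\eta$, $\sigma\le\eta u$, $x\in\tau_\sigma(f)$ and $|(x,f(x))-z_0|\le\eta$, then $\tau_\sigma(f)\cap B(x,u)$ contains at most $M$ points that are $\varepsilon u$-separated.

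Otherwise, take counterexamples with $\eta\to0$ and rescale them:
$$g(h)=u^{-2}\big(f(x+uh)-f(x)-u\nabla f(x)h\big)\in\mathcal G(\beta).$$
At each of the $M+1$ rescaled points $h$ we have $f(x+uh)=f(x)+ua(z_0)h+o(u)$, and therefore $\nabla g_j(h)=A_j(z_0)h+o(1)$. Along a subsequence the points converge, and the functions converge locally in $C^1$. The limit is an $\varepsilon$-separated $(A(z_0),\beta)$-admissible subset of $B(0,1)$ with $M+1$ points, a contradiction.

Let $E$ be the set of $x\in\tau_\sigma(f)$ with $|(x,f(x))-z_0|\le\eta$. Cover $E$ by $C$ balls of radius $\eta$ centered on $E$. While the radius $u$ is at least $r/\eta$, the claim lets us replace each ball by $M$ balls of radius $\varepsilon u$ centered on $E$. At the end, cover each ball by $C$ balls of radius $r$. This proves the bound for $E$. Finitely many of the neighborhoods $\{|z-z_0|<\eta\}$ cover the cube. ∎

Call a compact set $E\subset\tau(f)$ *interior* if the graph of $f$ over $E$ lies in the open cube.

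**Lemma 5.2.** *Let $0<\beta'<\beta$ and $\gamma>0$. There are $f\in\mathcal G(\beta)$ and an interior set $E\subset\tau(f)$ with $\dim_HE\ge\bar\Delta(\beta')-\gamma$.*

**Lemma 5.3.** *We have $D(\beta)\to k$ as $\beta\to\infty$. If $\ell=1$ and $1<\alpha<2$, then for some $\beta$ there is $f\in\mathcal H(\alpha,\beta)$ such that $\tau(f)$ contains an interior set of positive measure.*

Both lemmas are proved in Appendix B. Lemma 5.3 is essentially [2, Theorems 1.1.2 and 1.1.6]; we include the short argument in order to work inside the cube.

Lemmas 5.1 and 5.2 give $\bar\Delta(\beta')\le D(\beta)\le\bar\Delta(\beta)$ for all $\beta'<\beta$. By continuity,
$$D(\beta)=\bar\Delta(\beta)\qquad(\beta>\beta_0).\tag{5.1}$$
Theorem 2.1 and Lemma 5.3 now give all of Theorem 1.2 except its last assertion.

For that assertion, let $d=3$ and $\nu>0$. By Theorem 2.2, $D(\beta)=\Delta_*(\max_z\lambda(A(z),\beta))$. The function $\lambda(A(z),\beta)$ is continuous in $z$. It is strictly increasing in $\beta$, because the positive definite form $Q_1$ is. Hence $D$ is strictly increasing. ∎

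For the standard contact structure, $\beta_0=1$ and $\nu=k$, and $\langle J\cdot,\cdot\rangle$ vanishes on a subspace of dimension $k/2$. This gives the bounds in Corollary 1.3. When $k=2$ they force $D(\beta)\to1$ as $\beta\downarrow1$, which identifies the range of the exponent. If $\beta\le1$, the right side of (2.1) is at most zero for any two observations, while the left side is almost surely positive. So only one observation can be interpolated. ∎

## 6 Proof of Theorem 1.1

We use two standard facts.

- **(F1)** If $b\ge e^2np$, then $\mathbf P\{\mathrm{Bin}(n,p)\ge b\}\le e^{-b}$.
- **(F2)** If $M$ disjoint cells each have probability at least $c/n$, then $n$ independent observations occupy at least $c'M$ of them with probability at least $1-e^{-c'M}$, where $c'>0$ depends only on $c$. This is Chernoff's bound, which applies because the occupation indicators are negatively associated [11].

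We also use bump functions, as in [4, Section 4].

**Lemma 6.1.** *Let $\alpha>1$ and $\delta\le1$, and let $x_1,\dots,x_M$ be $\delta$-separated. Given $|y_i|\le\varepsilon\delta^\alpha$ and $\|S'_i\|\le\varepsilon\delta^{\alpha-1}$, there is a smooth $g$ with $g(x_i)=y_i$ and $\nabla g(x_i)=S'_i$ whose Hölder norm of order $\alpha$ is at most $C\varepsilon$.*

*Proof.* Take $g(x)=\sum_i\psi((x-x_i)/\delta)\,(y_i+S_i'(x-x_i))$, with $\psi$ smooth, equal to $1$ near $0$ and supported in $B(0,1/3)$. The terms have disjoint supports, so the derivatives of order $j\le\lceil\alpha\rceil$ are at most $C\varepsilon\delta^{\alpha-j}$. The Hölder bound follows by treating increments shorter and longer than $\delta$ separately. ∎

Define $\delta$ and $r$ by
$$r=\max(\sigma,\delta),\qquad n\,\delta^{k+2\ell}(\delta/r)^{k\ell}=1.$$
If $t=1$, then $r=\delta=n^{-1/(k+2\ell)}$. If $t<1$, then $r=\sigma$ and $\delta^{-k}=(n\sigma^{-k\ell})^{\vec\rho}$. Since $k-k\ell\vec\rho=(k+2\ell)\vec\rho$, in both cases
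$$r^{-D(\beta)}(r/\delta)^k=n^\rho,\tag{6.1}$$
where $\rho$ is the limit claimed in the theorem. Also, $r\ge1/n$, and $r$ tends to zero polynomially. Fix $\gamma\in(0,1/2)$.

**Upper bound.** For $(x_0,y_0,S_0)$ in a grid of mesh $\delta^2$, consider the cell
$$\{(x,y,S):|x-x_0|\le C\delta,\ |y-y_0-S_0(x-x_0)|\le C\delta^2,\ \|S-S_0\|\le C\delta\}.$$
The observations are bounded, so polynomially many cells are relevant. Each has probability at most $C\delta^{k+2\ell}(\delta/r)^{k\ell}=C/n$. By (F1) and the Borel–Cantelli lemma, almost surely for large $n$, no cell holds more than $\log^2n$ observations.

Let $f\in\mathcal G(\beta)$. By Taylor's formula, the observations that $f$ interpolates over any one ball of radius $\delta$ lie in a single cell. All the interpolated $X_i$ belong to $\tau_\sigma(f)$. By Lemma 5.1 and (5.1), this set is covered by $Cr^{-D(\beta)-\gamma}(r/\delta)^k$ balls of radius $\delta$. Thus $N_n(\mathcal G(\beta))\le Cn^{\rho+\gamma}\log^2n$.

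**Lower bound.** By Lemma 5.2, (5.1) and continuity, there are $\beta'<\beta$, $f\in\mathcal G(\beta')$ and an interior set $E\subset\tau(f)$ with $\dim_HE>D(\beta)-\gamma$. Choose $\varepsilon>0$ small in terms of $\beta-\beta'$, and then $c_1>0$ small in terms of $\varepsilon$.

For large $n$, the set $E$ contains at least $r^{-D(\beta)+\gamma}$ points that are $5r$-separated. In the ball of radius $c_1r$ around each of them, take a maximal $3\delta$-separated set. This gives $3\delta$-separated points $x_1,\dots,x_M$ with
$$M\ge c\,r^{-D(\beta)+\gamma}(r/\delta)^k\ge c\max(n^{\rho-\gamma},r^{-1/2}).$$

With $\|\cdot\|_\infty$ denoting the largest absolute entry, consider the disjoint cells
$$R_i=\{(x,y,S):|x-x_i|\le c_1\delta,\ |y-f(x)|\le\varepsilon\delta^2,\ \|S-\nabla f(x)\|_\infty\le\varepsilon\delta\}.$$
If $(x,y)$ meets the first two conditions, then it lies in the cube and $x$ is within $2c_1r$ of $E$. Hence
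$$\|a(x,y)-\nabla f(x)\|_\infty\le C(c_1r+\delta^2)\le\varepsilon r/2.$$
Given such a location, the third condition has probability at least $c(\delta/r)^{k\ell}$, whether $r=\delta$ or $r=\sigma$. Each cell therefore has probability at least $c/n$.

By (F2) and the Borel–Cantelli lemma, almost surely for large $n$, at least $cM$ cells are occupied. Pick one observation in each. Lemma 6.1 with $\alpha=2$ provides $g$ such that $f+g$ interpolates all of them, and $f+g\in\mathcal G(\beta'+C\varepsilon)\subset\mathcal G(\beta)$. Thus $N_n(\mathcal G(\beta))\ge cn^{\rho-\gamma}$.

Letting $\gamma\to0$ along a sequence completes the proof. ∎

## 7 Proof of Theorem 1.4

Put $\mu=0$ if $\alpha<2$ and $\mu=m$ if $\alpha>2$. Choose $\delta=2^{-K}$ such that $n\,\delta^{k-\mu+\mu(\alpha-1)+\alpha}$ lies between two positive constants. Then $\delta^{-(k-\mu)}$ is of order $n^{\rho_\alpha}$. Write $\mathcal H=\mathcal H(\alpha,\beta)$ and $G_f(x)=\nabla f(x)-a(x,f(x))$.

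**Lemma 7.1.** *There are $r_0,C>0$ such that, for $f\in\mathcal H$, $x_0\in\tau(f)$, $r\le r_0$ and $\eta>0$, the set $\{x\in B(x_0,r)\cap[0,1]^k:|G_f(x)|\le\eta\}$ has volume at most $Cr^{k-\mu}\eta^\mu$.*

*Proof.* Only the case $\alpha>2$, $m\ge1$ needs an argument. The derivative of $G_f$ at $x_0$ is $M=\nabla^2f(x_0)-A_1(z_0)$, where $z_0=(x_0,f(x_0))$. Hence $M-M^T=-2\Omega_1(z_0)$. Weyl's inequality for singular values gives
$$2s_m(M)\ge s_{2m-1}(M-M^T)\ge2c_0,$$
with $c_0>0$ by constancy of the rank and compactness. So $|Mv|\ge c_0|v|$ on some $m$-dimensional subspace $V$.

As $\alpha>2$, the derivatives of the maps $G_f$, $f\in\mathcal H$, are equicontinuous. For $r_0$ small, every slice of our set parallel to $V$ therefore has diameter at most $4\eta/c_0$. Conclude by Fubini's theorem. ∎

It follows that $\tau(f)$ meets at most $Cr^{-(k-\mu)}$ dyadic cubes of side $r$. This is trivial when $\mu=0$. Otherwise, $|G_f|\le Cr$ on those cubes, and we apply the lemma to boundedly many balls of radius $r_0$.

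**Upper bound.** We localize the entropy argument of [4, Section 3] to the tangency set. Associate with $f$ the tree of dyadic cubes of sides $2^{-i}$, $0\le i\le K$, that meet $\tau(f)$. It has at most $C\delta^{-(k-\mu)}$ nodes.

Label each node with the derivatives of $f$ of orders $j<\alpha$ at its center, rounded down to multiples of $2^{-i(\alpha-j)}$. The root has at most $C$ possible labels. By Taylor's formula, the label of a node leaves at most $C$ choices for the label of each child. There are therefore at most $\exp(C\delta^{-(k-\mu)})$ labeled trees. Choose one representative $g\in\mathcal H$ for each.

If $f$ has the same labeled tree as $g$, then $|f-g|\le C\delta^\alpha$ and $|\nabla f-\nabla g|\le C\delta^{\alpha-1}$ on the leaves. The locations interpolated by $f$ then belong to
$$\{(x,y):x\text{ is in a leaf},\ |G_g(x)|\le C\delta^{\alpha-1},\ |y-g(x)|\le C\delta^\alpha\}.$$
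Every leaf meets $\tau(g)$. By Lemma 7.1, this set has volume at most $C\delta^{\mu(\alpha-1)+\alpha}\le C\delta^{-(k-\mu)}/n$. Fact (F1) and a union bound over the representatives give $N_n(\mathcal H)\le C\delta^{-(k-\mu)}$ with probability tending to one.

**Lower bound.** We first find a fixed function $f$ of finite Hölder norm and an interior set $E\subset\tau(f)$. For $\alpha<2$, take them from Lemma 5.3.

For $\alpha>2$, use Pfaff's normal form [10, Chapter II, Section 3]. Under the constant rank assumption, there are local coordinates in which $\xi$ is the kernel of $du-\sum_{i\le m}p_i\,dq_i$. The submanifold $\{u=0,\ p=0\}$ has dimension $k-m$ and is tangent to $\xi$. A small piece of it is the graph of a smooth function $\phi$ over a submanifold $\Gamma\subset\mathbb R^k$. With $\pi$ the nearest point projection onto $\Gamma$, set
$$f(x)=\phi(\pi x)+\langle a(\pi x,\phi(\pi x)),\,x-\pi x\rangle.$$
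Then $G_f=0$ on $\Gamma$. Let $E$ be a small closed ball of $\Gamma$, and extend $f$ smoothly from a neighborhood of $E$.

In both cases $E$ contains $M\ge c\delta^{-(k-\mu)}$ points $x_i$ that are $3\delta$-separated. Consider the cells
$$\{(x,y):|x-x_i|\le\delta,\ \operatorname{dist}(x,E)\le\delta^{\alpha-1},\ |y-f(x)|\le\delta^\alpha\}.$$
The middle condition is automatic when $\alpha<2$. Each cell has volume at least $c\delta^{k-\mu+\mu(\alpha-1)+\alpha}\ge c/n$. On each cell, $|a(x,y)-\nabla f(x)|\le C\delta^{\alpha-1}$, because $G_f$ vanishes on $E$ and is $(\alpha-1)$-Hölder if $\alpha<2$ and Lipschitz if $\alpha>2$.

By (F2) and Lemma 6.1, with probability tending to one, $cM$ observations are interpolated by a function whose Hölder norm is bounded independently of $n$. This function belongs to $\mathcal H$ when $\beta$ is large. ∎

## Appendix A. Proof of Lemma 4.1

Choose $b>1$ with $(b-1/b)/4=\Lambda$. Wells' theorem gives $f\in\mathcal G(b)$ with $f=\phi$ and $\nabla f(x)=Jx$ on $E$. Put
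$$v(x)=x+J\nabla f(x),\qquad\theta_0=x_1dx_2-x_2dx_1,\qquad\theta=\theta_0-df=v_1dx_2-v_2dx_1.$$
The field $v$ vanishes on $E$, has divergence $2$, and is $L$-Lipschitz with $L=b+1$. Write $\varrho=\operatorname{dist}(\cdot,E)$, so that $|v|\le L\varrho$. For $x,x'\in E$,
$$T(x,x')=-\int_{[x,x']}\theta.$$

**The map.** By the divergence theorem, every circle of radius $r$ centered on $E$ contains a point where $|v|\ge r$, and hence $\varrho\ge r/L$. Let $\{\zeta_j\}$ be a maximal $r$-separated subset of $\{r/L\le\varrho\le r\}$. Every point of $E$ is within $2r$ of some $\zeta_j$.

Fix a smooth $\psi:\mathbb C\to\mathbb C$ with $\psi(\zeta)=\zeta^{-3}$ for $|\zeta|\ge1/(2L)$. With $\chi_j$ independent and uniform on the unit circle, define
$$F(x)=x+\varepsilon r\sum_j\chi_j\,\psi\Big(\frac{x-\zeta_j}r\Big).$$
This map is holomorphic on $\{\varrho<r/(2L)\}$. The $\zeta_j$ are $r$-separated and within $r$ of $E$, so
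$$\sum_j(1+|x-\zeta_j|/r)^{-3}\le C\min(1,r/\varrho(x)).$$
Consequently, on the whole plane,
$$|F(x)-x|\le C\varepsilon r,\qquad\|\nabla F-I\|\le C\varepsilon\min(1,r/\varrho),\qquad\|\nabla^2F\|\le C\varepsilon/r.\tag{A.1}$$
This gives (a), and injectivity for small $\varepsilon$.

For $x\in E$, write $F'(x)=1+\varepsilon X$. The variable $X$ is bounded by $C$ and has a rotation invariant law. The nearest $\zeta_j$ alone gives $\mathbf E|X|^2\ge(3/16)^2$. Expanding $(1+\varepsilon X)^{p/2}$ in a power series and using orthogonality,
$$\mathbf E|1+\varepsilon X|^p=\sum_{i\ge0}\binom{p/2}{i}^2\varepsilon^{2i}\,\mathbf E|X|^{2i}\ge1+\frac{\varepsilon^2}4\mathbf E|X|^2.$$
This is (c).

**The heights.** We use the homotopy formula of the Poincaré lemma, with $v$ in place of the radial field. Let $H=\det\nabla F$, let $\Phi_t$ be the flow of $-v$, and put
$$g(x)=\int_0^\infty2e^{-2t}H(\Phi_tx)\,dt.$$
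The map $\Phi_t$ fixes $E$ and is $e^{Lt}$-bi-Lipschitz. Take $\gamma=1/L$. From (A.1) and the inequality $\min(1,u)\le u^\gamma$, we get
$$g=|F'|^2\text{ on }E,\qquad|g(x)-g(x')|\le C\varepsilon\Big(\frac{|x-x'|}r\Big)^\gamma,\qquad|g-1|\le C\varepsilon\Big(\frac r\varrho\Big)^\gamma.\tag{A.2}$$

The integral $g_S$ truncated at time $S$ is Lipschitz. Differentiating it along the flow shows that, almost everywhere,
$$\operatorname{div}(g_Sv)=2H-2e^{-2S}H\circ\Phi_S.$$
Apply Stokes' formula on a triangle and let $S\to\infty$. Since $d(F^*\theta_0)=2H\,dx_1\wedge dx_2$, the continuous form $F^*\theta_0-g\theta$ has zero integral around every triangle. It is therefore the differential of a function $\tilde\phi$.

Give the point $F(x)$ the height $\tilde\phi(x)$. Then
$$\tilde T(F(x),F(x'))=-\int_{[x,x']}g\theta+\oint\theta_0,$$
where the last integral is along the arc $F([x,x'])$ closed by its chord. By (A.1), this arc has length at most $Cu$ and stays within $C\varepsilon\min(u^2/r,r)$ of the chord. Hence
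$$\Big|\oint\theta_0\Big|\le C\varepsilon u^2\min(u/r,r/u).$$

On $[x,x']$ we have $|\theta|\le L\varrho\le Lu$. If $u\le r$, then (A.1) and (A.2) give
$$-\int_{[x,x']}g\theta=|F'(x)|^2T(x,x')+O\big(\varepsilon u^2(u/r)^\gamma\big),\qquad|F(x')-F(x)|^2=|F'(x)|^2u^2\big(1+O(\varepsilon u/r)\big).$$
If $u>r$, then $|(g-1)\theta|\le C\varepsilon r^\gamma u^{1-\gamma}$ on the segment, so
$$-\int_{[x,x']}g\theta=T(x,x')+O\big(\varepsilon u^2(r/u)^\gamma\big),\qquad|F(x')-F(x)|^2=u^2\big(1+O(\varepsilon r/u)\big).$$
Since $|T(x,x')|\le\Lambda u^2$, both cases give (b). ∎

## Appendix B. Cantor Sets Tangent to a Plane Field

Call two points $z,z'\in\mathbb R^d$ *$\beta$-compatible* if, for each $j$, inequality (2.1) holds with values $y_j,y_j'$ and gradients $a_j(z),a_j(z')$. By Wells' theorem, a set of pairwise $\beta$-compatible points lies on the graph of some $f\in\mathcal G(\beta)$ that is tangent to $\xi$ at all of them. Define
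$$z\oplus_r(h,w)=(x+rh,\ y+ra(z)h+r^2w),\qquad R(z,r)=\{z\oplus_r(h,w):|h|,|w|\le1\}.$$
We need two estimates.

**(B1)** *For each $H$ there is $K\ge1$ with the following property. If $r_0\le1$, $r_{i+1}\le r_i/2$ and $z_{i+1}=z_i\oplus_{r_i}(h_i,w_i)$ with $|h_i|,|w_i|\le H$, then the $z_i$ converge, and they and their limit lie in $R(z_0,Kr_0)$.*

Indeed, $|z_{i+1}-z_i|\le Cr_i$, and
$$y_i-y_0-a(z_0)(x_i-x_0)=\sum_{j<i}\big[(a(z_j)-a(z_0))\,r_jh_j+r_j^2w_j\big]=O(r_0^2).$$

**(B2)** *For $0<\beta''<\beta$ there is $\kappa\in(0,1/4]$ with the following property. If $z,z'$ are $\beta''$-compatible and $u\le\min(1,\kappa|x-x'|)$, then every point of $R(z,u)$ is $\beta$-compatible with every point of $R(z',u)$.*

Compatibility implies $|a_j(z')-a_j(z)|\le\beta''|x'-x|$. Move $z,z'$ within their boxes, and let $e,e'$ be the displacements of $x,x'$. The slopes change by $O(u)$. The expression inside the absolute value in (2.1) changes by
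$$\tfrac12\langle a_j(z')-a_j(z),e+e'\rangle+O(u|x'-x|)=O(u|x'-x|).$$
The right side of (2.1) also changes by $O(u|x'-x|)$. Passing from $\beta''$ to $\beta$ raises it by at least $(\beta-\beta'')|x'-x|^2/4$, which absorbs these errors when $\kappa$ is small.

*Proof of Lemma 5.2.* Fix $z_0$ in the cube and put $A=A(z_0)$ and $\beta''=(\beta+\beta')/2$. Take an $\varepsilon$-separated $(A,\beta')$-admissible set $E_0$ with $M=P_{A,\beta'}(\varepsilon)$ points, and an associated $g\in\mathcal G(\beta')$. After a translation we may assume that $0\in E_0\subset B(0,2)$ and $g(0)=0$. The pattern $\Pi=\{(h,g(h)):h\in E_0\}$ is then bounded by a constant $H$ independent of $\varepsilon$.

For $(h,w)\in\Pi$ we have
$$a_j(z\oplus_r(h,w))=a_j(z)+rA_j(z)h+O(r^2).$$
Consider (2.1), with constant $\beta''$, for two points of $z\oplus_r\Pi$. As $(z,r)\to(z_0,0)$, its two sides divided by $r^2$ converge to the two sides of the corresponding inequality for $g$. That inequality is strict, because $\beta''>\beta'$. So there is $\eta>0$ such that the points of $z\oplus_r\Pi$ are pairwise $\beta''$-compatible whenever $|z-z_0|\le\eta$ and $r\le\eta$.

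Let $q=\kappa\varepsilon/K$ and $r_i=r_0q^i$. Build a tree in which a node $z$ of generation $i$ has children $z\oplus_{r_i}\Pi$. Place the root in the open cube near $z_0$. By (B1), for $r_0$ small, all nodes and limit points stay in the open cube and within $\eta$ of $z_0$.

The children of a node of generation $i$ have $\varepsilon r_i$-separated $x$-coordinates. By (B1), the limit points descending from a child $z'$ lie in $R(z',\kappa\varepsilon r_i)$. By (B2), all limit points are therefore pairwise $\beta$-compatible.

Their $x$-coordinates form a self-similar set with $M$ disjoint pieces of ratio $q$. By (2.3), its dimension is
$$\frac{\log M}{\log(1/q)}\ge\Delta(A,\beta')\,\frac{\log(1/\varepsilon)}{\log(K/(\kappa\varepsilon))}.$$
The constants $K$ and $\kappa$ do not depend on $\varepsilon$. It remains to choose $z_0$ nearly optimal and $\varepsilon$ small. ∎

*Proof of Lemma 5.3.* Given $\gamma_i\in(0,1/2]$, put $r_{i+1}=(1-\gamma_i)r_i/2$. Start at the center of the cube with $r_0$ small, and give a node $z$ of generation $i$ the children $z\oplus_{r_i}(h,0)$, for $h\in\{\pm(1+\gamma_i)/4\}^k$. The $x$-coordinates of the limit points form the Cantor set $E$ obtained by keeping the $2^k$ corner subcubes at each step, with gaps $\gamma_ir_i$.

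If the branches of two limit points $z,z'$ split at generation $i$, then (B1) gives
$$|x'-x|\ge\gamma_ir_i,\qquad\|a(z')-a(z)\|\le Cr_i,\qquad|y'-y-a(z)(x'-x)|\le Cr_i^2.$$

First take $\gamma_i=\gamma$ constant. The limit points are then pairwise $C\gamma^{-2}$-compatible, and
$$\dim_HE=\frac{k\log2}{\log(2/(1-\gamma))}\longrightarrow k\qquad(\gamma\to0).$$

Now take $\gamma_i=(i+2)^{-2}$. Then $E$ has positive measure. For $\alpha<2$ we have $r_i\le C(\gamma_ir_i)^{\alpha-1}$ and $r_i^2\le C(\gamma_ir_i)^\alpha$. Hence
$$\|a(z')-a(z)\|\le C|x'-x|^{\alpha-1},\qquad|y'-y-a(z)(x'-x)|\le C|x'-x|^\alpha.$$
These are the hypotheses of Whitney's extension theorem for the Hölder class of order $\alpha$ [12, Chapter VI], which provides $f$. ∎

## References

[1] G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.* 100 (1991).

[2] G. Alberti, A. Massaccesi and A. Merlo. Frobenius theorem and fine structure of tangency sets to non-involutive distributions. arXiv:2506.03715.

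[3] K. Astala. Area distortion of quasiconformal mappings. *Acta Math.* 173 (1994).

[4] E. Arias-Castro. Interpolation of random hyperplanes. arXiv:math/0609340.

[5] E. Arias-Castro, D. L. Donoho, X. Huo and C. A. Tovey. Connect the dots: how many random points can a regular curve pass through? *Adv. in Appl. Probab.* 37 (2005).

[6] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. arXiv:1706.02235.

[7] Z. M. Balogh. Size of characteristic sets and functions with prescribed gradient. *J. Reine Angew. Math.* 564 (2003).

[8] Z. M. Balogh, C. Pintea and H. Rohner. Size of tangencies to non-involutive distributions. *Indiana Univ. Math. J.* 60 (2011).

[9] C. J. Bishop. Quasiconformal mappings which increase dimension. *Ann. Acad. Sci. Fenn. Math.* 24 (1999).

[10] R. L. Bryant, S. S. Chern, R. B. Gardner, H. L. Goldschmidt and P. A. Griffiths. *Exterior Differential Systems.* Springer, 1991.

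[11] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures Algorithms* 13 (1998).

[12] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[13] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8 (1973).
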